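\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[left=3cm,right=3cm,top=2.9cm,bottom=2.9cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\ave}{ave}

\numberwithin{equation}{section}

\begin{document}

\title{\Large\bf Spurious Solutions to the Likelihood Equations\\ in Correctly Specified ARMA Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Gaussian likelihood of an ARMA$(p,q)$ model with correctly chosen orders has a large-sample limit with a single stationary point. We show that the likelihood itself is asymptotically unimodal if and only if $p=0$ or $q=0$. When $p,q\ge2$, the number of local maxima for a series of length $n$ grows at least like $n^{\lfloor\min(p,q)/2\rfloor}$, whatever the true parameter. We also locate the spurious solutions to the likelihood equations. For almost every true parameter, with probability tending to one, each of them has a pole or zero within $C(\log n)/n$ of the unit circle. For $p,q\ge2$ this width is sharp up to the constant.
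\end{abstract}

\section{Introduction}
\label{sec:intro}

The Gaussian ARMA$(p,q)$ model describes a stationary series through the recursion
\[
X_t+a_1X_{t-1}+\dots+a_pX_{t-p}=\epsilon_t+b_1\epsilon_{t-1}+\dots+b_q\epsilon_{t-q},
\]
where the $\epsilon_t$ are independent $N(0,\sigma^2)$ variables. The model is usually fitted by local numerical maximization of the likelihood of $X_1,\dots,X_n$, so it matters how many local maxima this function has.

In several classical problems, multimodality disappears in large samples if the model is correct. \citet{drton} proved this for the Behrens-Fisher problem and asked for generalizations to more complicated models. The same conclusion holds for bivariate seemingly unrelated regressions \citep{dr} and the multivariate Behrens-Fisher problem \citep{bhr}; see also \citet{sundberg} and \citet{zur}. There is good reason to expect it for ARMA models. The maximum likelihood estimator is consistent \citep{hannan73}, and by a theorem of \citet{as} the limit of the normalized log-likelihood has no stationary point other than the true parameter.

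We show that the exact likelihood of a correctly specified ARMA$(p,q)$ model is asymptotically unimodal if and only if $pq=0$ (Corollary~\ref{cor:main}). If $p,q\ge2$, then it has at least a constant times $n^{\lfloor\min(p,q)/2\rfloor}$ local maxima, with probability as close to one as desired (Theorem~\ref{thm:many}). These maxima lie in the interior of the parameter space, and their log-likelihood falls short of the optimum by an amount of order $n$. We also prove a finite-sample counterpart to the theorem of \AA str\"om and S\"oderstr\"om. For almost every true parameter, with probability tending to one, only one solution to the likelihood equations keeps its poles and zeros at distance $C(\log n)/n$ from the unit circle (Theorem~\ref{thm:layer}). For $p,q\ge2$ this fails if $C$ is small.

The spurious maxima have a simple explanation. A pole and a zero at distance $L/n$ from each other and from the circle change the spectral density appreciably only at about $L$ Fourier frequencies. With probability $e^{-O(L)}$, the data in such a band look as if they had been generated by this feature, and the likelihood then has a local maximum at which a conjugate pair of poles and a conjugate pair of zeros are spent on it. There are of order $n/L$ bands to choose from, and $\lfloor\min(p,q)/2\rfloor$ of them can be used at once.

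Multimodal ARMA likelihoods are familiar from numerical work \citep{wi}, as are difficulties near the boundary of the parameter space \citep{digangi}. The closest theoretical results known to us concern models in which both orders are too large. There the true parameter is not identified, and nearly cancelling roots close to the circle govern the likelihood ratio \citep{hannan82,veres}. In our setting the true parameter is identified and the Fisher information is nonsingular. For pure moving averages, local maxima on or within $O(1/n)$ of the circle were analysed by \citet{at} and \citet{dd}. \citet{ma} studied unimodality for AR(2) series, and \citet{ar} treat the likelihood geometry of pure autoregressions and moving averages. The prototype for spurious roots in a correct model is the Cauchy location family, where their number stays bounded in probability \citep{reeds}.

For practice, our results mean that many local maxima in a long series are not by themselves evidence against the chosen orders. They also identify the scale on which roots near the circle should be distrusted. We do not prove a matching upper bound on the number of maxima, and we do not determine the limiting probability of multimodality when $\min(p,q)=1$.

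\section{The likelihood equations}
\label{sec:equations}

We first write down the equations and collect the approximations that connect them to their limit. Constants $c,C>0$ may change from line to line and may depend on the true parameter, but not on $n$. An event holds \emph{with high probability} if its probability tends to one.

\subsection{The equations and their limit}

Let $z=e^{i\omega}$. For a function $\varphi$ on the unit circle, write $\av\varphi=\frac1{2\pi}\int_{-\pi}^\pi\varphi\,d\omega$ and $\hat\varphi(l)=\av{\varphi z^{-l}}$. The inner product in $L^2$ is $(\varphi,\psi)=\av{\varphi\bar\psi}$. Let $T(\varphi)$ be the $n\times n$ Toeplitz matrix with entries $\hat\varphi(j-l)$. It represents the operator $\Pi\varphi\Pi$, where $\Pi$ projects $L^2$ onto the polynomials of degree less than $n$. Its operator and Frobenius norms satisfy $\|T(\varphi)\|\le\|\varphi\|_\infty$ and $\|T(\varphi)\|_F\le\sqrt n\,\|\varphi\|_2$.

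The parameter space $\Theta_{p,q}\subset\mathbb R^{p+q+1}$ is the open set of all $\theta=(\sigma^2,a,b)$ with $\sigma^2>0$ and real polynomials
\[
a(z)=\prod_{j=1}^p(1-u_jz),\qquad b(z)=\prod_{j=1}^q(1-v_jz),\qquad |u_j|,|v_j|<1.
\]
We call the $u_j$ \emph{poles}, the $v_j$ \emph{zeros}, and both \emph{roots}. The value $0$ is allowed. The \emph{margin} $m(\theta)$ is one minus the largest modulus of a root. A parameter is \emph{minimal} if no pole equals a zero. It is then determined by its spectral density $f_\theta=\sigma^2|b/a|^2$.

Throughout, $p+q\ge1$ and the true parameter $\theta_0=(\sigma_0^2,a_0,b_0)\in\Theta_{p,q}$ is minimal. Put $f_0=f_{\theta_0}$. Unless another law is specified, $X\sim N(0,T(f_0))$. Up to a constant, minus twice the log-likelihood of a spectral density $f$ is
\[
F(f)=\log\det T(f)+X^TT(f)^{-1}X.
\]
If the data have spectral density $h$, then the large-sample counterpart of $F(f)/n$ is
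\[
D(f;h)=\av{\log f+h/f}.
\]

The directional derivatives of $\log f_\theta$ form the linear space
\[
\mathcal T_\theta=\big\{y+2\re\big[z(\alpha/a+\beta/b)\big]:\ y\in\mathbb R,\ \alpha,\beta\in\mathbb R[z],\ \deg\alpha<p,\ \deg\beta<q\big\}.
\]
Each element equals $S/|ab|^2$ for a cosine polynomial $S$ of degree at most $p+q$. If $\theta$ is minimal, then $\mathcal T_\theta$ has dimension $p+q+1$, so all these ratios occur. With $f=f_\theta$, the likelihood equations are
\begin{equation}
\label{eq:lik}
\tr\big[T(f)^{-1}T(f\varphi)\big]=X^TT(f)^{-1}T(f\varphi)T(f)^{-1}X\qquad\text{for all }\varphi\in\mathcal T_\theta.
\end{equation}
The stationary points of $D(f_\theta;f_0)$ solve the limiting equations
\begin{equation}
\label{eq:limit}
\av{(f_0/f-1)\varphi}=0\qquad\text{for all }\varphi\in\mathcal T_\theta.
\end{equation}

\subsection{Finite-sample bounds}

We need approximations that remain valid for spectral densities with very narrow features. The appropriate seminorm is given by
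\begin{equation}
\label{eq:douglas}
|\varphi|_{1/2}^2=\sum_l|l|\,|\hat\varphi(l)|^2=\frac1{4\pi^2}\iint\frac{|\varphi(\omega)-\varphi(\omega')|^2}{|e^{i\omega}-e^{i\omega'}|^2}\,d\omega\,d\omega'.
\end{equation}
The first expression shows that $|\varphi|_{1/2}^2\le\|\varphi\|_2\|\varphi'\|_2$. The second controls the seminorm of products of bounded functions and of compositions with Lipschitz maps. Let $\mathcal F_K$ be the set of even functions $f$ with $1/K\le f\le K$ and $|f|_{1/2}\le K$.

\begin{lemma}
\label{lem:toeplitz}
The trace norm of $T(\varphi\psi)-T(\varphi)T(\psi)$ is at most $|\varphi|_{1/2}|\psi|_{1/2}$. If $f,h\in\mathcal F_K$ and $X\sim N(0,T(h))$, then the trace norm of $T(f)^{-1}-T(1/f)$ and the difference $|EF(f)-nD(f;h)|$ are bounded by a constant that depends only on $K$.
\end{lemma}
\begin{proof}
The first matrix represents $\Pi\varphi(I-\Pi)\psi\Pi$, and
\[
\|(I-\Pi)\psi\Pi\|_F^2=\sum_l\min(|l|,n)\,|\hat\psi(l)|^2\le|\psi|_{1/2}^2.
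\]
The second matrix equals $T(f)^{-1}[I-T(f)T(1/f)]$. Hence $\tr[T(f)^{-1}T(\psi)]=n\av{\psi/f}+O(1)$ whenever $\|\psi\|_\infty$ and $|\psi|_{1/2}$ are bounded. Taking $\psi=h$ gives the mean of the quadratic form in $F$. Applying the same formula with $1+y(f-1)$ in place of $f$ and $\psi=f-1$, and integrating over $y\in[0,1]$, gives $\log\det T(f)=n\av{\log f}+O(1)$.
\end{proof}

For $Y\sim N(0,I_n)$ and a symmetric matrix $W$, let $Q(W)=Y^TWY-\tr W$.

\begin{lemma}
\label{lem:quad}
Let $W_\xi$ be symmetric matrices indexed by a set $\Xi$ in a Euclidean space of fixed dimension.
\begin{enumerate}
\item[(i)] If $\Xi$ is a fixed bounded set, $\|W_\xi\|_F\le w$ and $\|W_\xi-W_{\xi'}\|_F\le w|\xi-\xi'|$, then $E\sup_\xi|Q(W_\xi)|\le Cw$.
\item[(ii)] If the diameter of $\Xi$ and the Lipschitz constant of $\xi\mapsto W_\xi$ are at most a fixed power of $n$, then with high probability
\[
|Q(W_\xi)|\le C\big(\|W_\xi\|_F\sqrt{\log n}+\|W_\xi\|\log n+1/n\big)\qquad\text{for all }\xi\in\Xi.
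\]
\end{enumerate}
\end{lemma}
\begin{proof}
We have $P(|Q(W)|>2\|W\|_F\sqrt x+2\|W\|x)\le2e^{-x}$, and (i) is the standard chaining bound for such increments \citep[Example~2.12 and Chapter~13]{blm}. For (ii), apply the tail bound with $x=C\log n$ on a net of polynomial size that approximates every $W_\xi$ to within $n^{-3}$. On the event $|Y|^2\le2n$, the approximation changes $Q$ by at most $3n^{-2}$.
\end{proof}

The first assertion of the next proposition is the theorem of \citet{as}. The second is a standard consequence.

\begin{proposition}
\label{prop:compact}
The only solution to (\ref{eq:limit}) in $\Theta_{p,q}$ is $\theta_0$. With high probability, any given compact neighborhood of $\theta_0$ in $\Theta_{p,q}$ contains exactly one solution $\hat\theta_n$ to (\ref{eq:lik}). This solution is consistent and is a local maximum of the likelihood.
\end{proposition}
\begin{proof}
The function
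\[
\varphi=\Big(\frac{f_0}f-1\Big)\frac{|a_0|^2}{|a|^2}=\frac{\sigma_0^2|b_0|^2}{\sigma^2|b|^2}-\frac{|a_0|^2}{|a|^2}
\]
belongs to $\mathcal T_\theta$, by the above dimension count for the orders $(0,q)$ and $(p,0)$. Inserting it into (\ref{eq:limit}) gives $f=f_0$.

The derivatives of $F(f_\theta)$ are sums of traces and quadratic forms in products of Toeplitz matrices and their inverses. By Lemmas~\ref{lem:toeplitz} and~\ref{lem:quad}(i), $F(f_\theta)/n$ and its first two derivatives converge in probability to those of $D(f_\theta;f_0)$, uniformly on compact sets. The limiting Hessian at $\theta_0$ is the positive definite form $\varphi\mapsto\av{\varphi^2}$ on $\mathcal T_{\theta_0}$. The remaining claims follow.
\end{proof}

We call every solution other than $\hat\theta_n$ \emph{spurious}.

\subsection{Models of lower order}

At the maxima we construct, $d$ poles nearly cancel $d$ zeros, and the remaining parameters fit a smaller model. Fix $1\le d\le\min(p,q)$, and let $\mathcal M$ be the set of minimizers of $D(f_\eta;f_0)$ over $\eta\in\Theta_{p-d,q-d}$. The following argument is modelled on the existence theory for rational $L^2$ approximation \citep{baratchart}.

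\begin{lemma}
\label{lem:reduced}
The set $\mathcal M$ is nonempty and compact. Each $\eta\in\mathcal M$ is minimal and satisfies $\av{f_0/f_\eta}=1$ and $D(f_\eta;f_0)>D(f_0;f_0)$.
\end{lemma}
\begin{proof}
We have $D(f_\eta;f_0)=\log\sigma^2+V(a,b)/\sigma^2$ with $V(a,b)=\av{f_0|a/b|^2}$. So we must minimize $V$ and set $\sigma^2=V$. Allow roots in the closed disc. By Fatou's lemma $V$ is lower semicontinuous, and its minimizers form a nonempty compact set.

For polynomials of these or lower orders, $f_0|a/b|^2$ is never constant. Otherwise $b_0a=a_0b$, and minimality of $\theta_0$ would place all $p$ true poles among the poles of $a$. This gives the strict inequality.

Suppose a minimizer has a common root, and cancel all common roots to obtain $a',b'$. Since $V$ is finite, $b'$ has no root on the circle, and $w=f_0|a'/b'|^2$ is smooth. For $u,v\in(-1,1)$, the pair $((1-uz)a',(1-vz)b')$ is admissible, and it is a minimizer when $u=v$. Differentiating in $u$ yields $\sum_{l\ge1}\hat w(l)v^{l-1}=0$ for all $v$. Thus $w$ is constant, which is impossible.

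A minimizer therefore has no common root, and so $b$ has no root on the circle. For fixed $b$, the unique unconstrained minimizer in $a$ is the Yule-Walker polynomial of the positive density $f_0/|b|^2$. Its poles lie in the open disc. Hence all minimizers belong to $\Theta_{p-d,q-d}$.
\end{proof}

The set $\mathcal M$ need not be a single point, but the data select one of its points sharply. Let $U$ be a compact neighborhood of $\mathcal M$ consisting of minimal parameters, and let $\hat\eta$ minimize $F(f_\eta)$ over $U$.

\begin{lemma}
\label{lem:isolate}
Let $X\sim N(0,T(h_n))$, where $h_n\in\mathcal F_K$ and $\av{|h_n-f_0|}=o(n^{-1/2})$. Then $\hat\eta$ converges in distribution to a random point of $\mathcal M$ whose law does not depend on $(h_n)$. Moreover, the diameter of
$\{\eta\in U:F(f_\eta)\le F(f_{\hat\eta})+n^{1/3}\}$
tends to zero in probability.
\end{lemma}
\begin{proof}
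Let $Z_n(\eta)=[F(f_\eta)-EF(f_\eta)]/\sqrt n$. By Lemma~\ref{lem:toeplitz},
\[
F(f_\eta)=nD(f_\eta;f_0)+\sqrt n\,Z_n(\eta)+o(\sqrt n)
\]
with a uniform, nonrandom remainder. The processes $Z_n$ are tight in $C(U)$ by the increment bound used in Lemma~\ref{lem:quad}. They are quadratic forms whose matrices have operator norm $O(n^{-1/2})$. By the central limit theorem and Lemma~\ref{lem:toeplitz}, they converge to a continuous centered Gaussian process $Z$ with covariance $2\av{f_0^2/(f_\eta f_{\eta'})}$.

Minimality implies that $Z(\eta)-Z(\eta')$ has positive variance for $\eta\ne\eta'$. A continuous Gaussian process with this property on a compact metric space almost surely has a unique minimizer \citep[Lemma~2.6]{kp}. Pass to a representation in which $Z_n\to Z$ uniformly, almost surely. Then every sequence $\eta_n$ with $F(f_{\eta_n})\le F(f_{\hat\eta})+n^{1/3}$ converges to the minimizer of $Z$ on $\mathcal M$.
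\end{proof}

\section{Spurious maxima}
\label{sec:spurious}

We first alter $f_0$ on a few narrow bands so that a spurious maximum becomes likely. We then average over the positions of the bands and return to the true distribution. This follows the planting method for random combinatorial problems \citep{aco} and the use of truncated likelihood ratios in detection theory \citep{is}.

\subsection{A planted resonance}

Let $d=2k\le\min(p,q)$ with $k\ge1$. Fix disjoint compact intervals $J_1,\dots,J_k\subset(0,\pi)$ of positive length, and put
\[
\mathcal B=\{(s,t)\in\mathbb C^2:\ |s-1|\le1/4,\ |t-2|\le1/4\}.
\]
Let $\tau^\circ$ be the center of $\mathcal B^k$. For small $\delta>0$, frequencies $\lambda\in J_1\times\dots\times J_k$ and $\tau=(s_j,t_j)_{j\le k}\in\mathcal B^k$, define
\[
u_j=e^{-i\lambda_j}(1-\delta s_j),\qquad v_j=e^{-i\lambda_j}(1-\delta t_j),\qquad G_j(\omega)=\Big|\frac{1-v_jz}{1-u_jz}\Big|^2,
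\]
and $g_\tau(\omega)=\prod_jG_j(\omega)G_j(-\omega)$. For $\eta\in U$, the product $f_\eta g_\tau$ is the spectral density of the parameter $\theta_\lambda(\eta,\tau)\in\Theta_{p,q}$ obtained by adjoining the poles $u_j,\bar u_j$ and the zeros $v_j,\bar v_j$ to $\eta$. Its margin lies between $\delta/2$ and $2\delta$. The new roots are distinct from each other and from those of $\eta$, so $\theta_\lambda$ is a local diffeomorphism.

Consider one factor, drop the index $j$, and write $\omega=\lambda+\delta x$ with $|\delta x|\le\pi$. Then $G=|t+\xi|^2/|s+\xi|^2$ with $\xi=(e^{-i\delta x}-1)/\delta$, and both $|s+\xi|$ and $|t+\xi|$ exceed $c(1+|x|)$. Hence $G$ and $1/G$ are bounded, and
\begin{equation}
\label{eq:decay}
|G-1|+|\partial_\tau G|+\delta|\partial_\omega G|\le\frac C{1+|x|}.
\end{equation}
In particular $\|g_\tau-1\|_2^2\le C\delta$ and $\|g_\tau'\|_2^2\le C/\delta$, so $f_\eta g_\tau\in\mathcal F_K$ with $K$ independent of $\delta$. As $\delta\to0$, the factor $G$ converges to
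\[
\gamma_{s,t}(x)=|t-ix|^2/|s-ix|^2,
\]
uniformly for bounded $x$. Since $1/\xi=\frac\delta2[-1+i\cot(\delta x/2)]$, we also have
\begin{equation}
\label{eq:tail}
G-1=-\delta\big[\re(t-s)+\im(t-s)\cot(\delta x/2)\big]+O(x^{-2}),\qquad|x|\ge1.
\end{equation}

\begin{lemma}
\label{lem:plant}
For each $\eta_*\in\mathcal M$ there are constants $\rho,c_1,K>0$ with the following property. For all small $\delta$ and all $\lambda$, there is $h_\lambda\in\mathcal F_K$ that equals $f_0$ outside the $K\delta$-neighborhoods of the points $\pm\lambda_j$ and for which
\[
\Delta(\eta,\tau)=D(f_\eta g_\tau;h_\lambda)-D(f_\eta;h_\lambda)
\]
satisfies, whenever $|\eta-\eta_*|\le\rho$,
\[
|\Delta(\eta,\tau)|\le K\delta\ \text{ on }\mathcal B^k,\qquad
\Delta(\eta,\tau)\ge\Delta(\eta,\tau^\circ)+c_1\delta\ \text{ on the boundary of }\mathcal B^k.
\]
\end{lemma}
\begin{proof}
Let $f_*=f_{\eta_*}$, $r=f_0/f_*$ and $\gamma^\circ(x)=\gamma_{1,2}(x)=(4+x^2)/(1+x^2)$. Let $\chi$ be a smooth even function with values in $[0,1]$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Choose smooth functions $\beta_j\ge0$, supported in $1\le|y|\le2$, with
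\begin{equation}
\label{eq:bump}
\int\frac{2\beta_j(y)}y\,dy=-\,\mathrm{p.v.}\!\int_{-\pi}^\pi(r(\omega)-1)\cot\frac{\omega-\lambda_j}2\,d\omega.
\end{equation}
The right side is bounded in $\lambda_j$, so a bounded multiple of one fixed bump or of its mirror image will do. Let $M\ge1$ be a constant to be chosen. For $\omega=\lambda_j+\delta x$ with $|x|\le2M$, put
\[
w(\omega)=[1-\chi(x/M)]\,r(\omega)+\chi(x/M)\gamma^\circ(x)+\beta_j(x/M).
\]
Put $w=r$ on the rest of $[0,\pi]$, extend $w$ evenly, and let $h_\lambda=f_*w$. The function $w$ is bounded above and away from zero independently of $M$. For fixed $M$, the squared $L^2$ norms of $h_\lambda-f_0$ and of its derivative are $O(\delta)$ and $O(1/\delta)$. Thus $h_\lambda\in\mathcal F_K$ for some $K$.

In what follows, $o(\cdot)$ refers to $\delta\to0$ with $M$ fixed and is uniform in $\lambda$ and $\tau$. The $2k$ factors of $g_\tau$ have separated centers. By (\ref{eq:decay}), the cross terms in the expansion of $1/g_\tau-1$ have $L^1$ norm $O(\delta^2\log(1/\delta))$. Since $w$ is even,
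\[
\Delta(\eta_*,\tau)=\frac\delta\pi\sum_{j=1}^kI_j(s_j,t_j)+o(\delta),\qquad
I_j=\frac1\delta\int_{-\pi}^\pi\big[\log G_j+w(1/G_j-1)\big]\,d\omega.
\]
For $|x|>M$ the integrand is $(1-w)(G_j-1)+O(x^{-2})$. By (\ref{eq:tail}), this region contributes
\[
\int_{|x|>M}(w-1)\Big[\re(t_j-s_j)+\im(t_j-s_j)\cot\frac{\omega-\lambda_j}2\Big]d\omega+O(1/M)
\]
to $I_j$, with an implied constant independent of $M$. The integral of $w-1$ is $o(1)$ because $\av r=1$. In the integral against the cotangent, write
\[
w-1=(r-1)+\beta_j(x/M)+\chi(x/M)(\gamma^\circ-r),
\]
up to terms near the other centers that contribute $o(1)$. The contributions of the first two terms cancel in the limit by (\ref{eq:bump}). The third term is an even function of $x$ up to an error $O(\delta|x|)$, so it contributes $o(1)$. Only the region $|x|\le M$ remains, and
\[
I_j(s,t)-I_j(1,2)=\int_{-M}^M\Big[\frac{\gamma^\circ}{\gamma_{s,t}}-1-\log\frac{\gamma^\circ}{\gamma_{s,t}}\Big]dx+O(1/M)+o(1).
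\]
The integrand is nonnegative. Its integral over $[-1,1]$ is continuous on $\mathcal B$ and vanishes only at $(1,2)$, so it is bounded away from zero on the boundary of $\mathcal B$. Fixing $M$ large proves both claims for $\eta=\eta_*$.

Finally,
\[
\Delta(\eta,\tau)-\Delta(\eta_*,\tau)=\av{h_\lambda(1/f_\eta-1/f_*)(1/g_\tau-1)}.
\]
Split $h_\lambda$ into $f_0$ and $h_\lambda-f_0$. The latter is bounded and has support of measure $O(\delta)$. For the former, (\ref{eq:tail}) shows that $|\av{\psi(1/g_\tau-1)}|\le C\delta\|\psi\|_{C^1}$ for every smooth $\psi$. The difference is therefore at most $C\delta|\eta-\eta_*|$ in absolute value. It suffices to take $\rho$ small, and we do so in such a way that the ball $|\eta-\eta_*|\le\rho$ lies in $U$.
\end{proof}

\subsection{The number of modes}

\begin{theorem}
\label{thm:many}
Let $1\le k\le\min(p,q)/2$. There are $c,C>0$ such that the following holds for every sequence $L=L_n$ with $1\le L\le c\log n$. With probability at least $1-C/\sqrt L-o(1)$, the likelihood has at least $n^ke^{-CL}$ local maxima $\theta\in\Theta_{p,q}$ that satisfy
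\[
\frac L{2n}\le m(\theta)\le\frac{2L}n\qquad\text{and}\qquad F(f_\theta)\ge F(f_0)+cn.
\]
They lie in disjoint compact regions, and each has strictly larger likelihood than all boundary points of its region.
\end{theorem}
\begin{proof}
We may assume that $L$ exceeds a large constant. Put $\delta=L/n$, and let $\lambda$ range over a grid of spacing $\delta$ in $J_1\times\dots\times J_k$. The grid has at least $c(n/L)^k$ points. Fix $\eta_*\in\mathcal M$ for the moment, and let $P_\lambda$ be the law $N(0,T(h_\lambda))$ provided by Lemma~\ref{lem:plant}.

\emph{Step 1: the planted law.} On the set $\mathcal R=\{|\eta-\eta_*|\le\rho\}\times\mathcal B^k$, let
\[
\Psi(\eta,\tau)=F(f_\eta g_\tau)-F(f_\eta).
\]
By Lemma~\ref{lem:toeplitz}, its mean under $P_\lambda$ is $n\Delta(\eta,\tau)+O(1)$. Its centered part is $Q(W)$ with
\[
W=-T(h_\lambda)^{1/2}\,T(f_\eta g_\tau)^{-1}\,T\big(f_\eta(g_\tau-1)\big)\,T(f_\eta)^{-1}\,T(h_\lambda)^{1/2}.
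\]
By (\ref{eq:decay}), the middle factor and its derivatives in $(\eta,\tau)$ have Frobenius norm $O(\sqrt L)$. The other factors and their derivatives have bounded operator norm. Lemma~\ref{lem:quad}(i) thus shows that the event
\[
A_\lambda=\Big\{\sup_{\mathcal R}|\Psi-n\Delta|\le c_1L/3\Big\}
\]
satisfies
\begin{equation}
\label{eq:planted}
P_\lambda(A_\lambda^c)\le C/\sqrt L.
\end{equation}

\emph{Step 2: the true law.} Let $\Lambda_\lambda=dP_\lambda/dP$. Under $P_\lambda$, the variable $\log\Lambda_\lambda=[F(f_0)-F(h_\lambda)]/2$ has mean $O(L)$ by Lemma~\ref{lem:toeplitz}, and variance at most $C\|T(h_\lambda-f_0)\|_F^2=O(L)$. Hence, for $\Lambda^*=e^{C_1L}$ with a suitable constant $C_1$,
\begin{equation}
\label{eq:trunc}
P_\lambda(\Lambda_\lambda>\Lambda^*)\le C/L.
\end{equation}
Write $\ave$ for the average over the grid, and let $H=\ave\min(\Lambda_\lambda,\Lambda^*)$. Then $EH\ge1-C/L$.

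To bound the variance, regard $H$ as a function of $Y=T(f_0)^{-1/2}X$. With $e_\lambda=h_\lambda-f_0$ and $y_\lambda=T(h_\lambda)^{-1}X$, we have
\[
\nabla\log\Lambda_\lambda=T(f_0)^{-1/2}T(e_\lambda)y_\lambda.
\]
Let $x$ be a unit vector and $\tilde x=T(f_0)^{-1/2}x$. The Cauchy-Schwarz inequality, applied on the circle and then on the grid, gives
\[
(x^T\nabla H)^2\le(\Lambda^*)^2\,\big[\ave\tilde x^TT(|e_\lambda|)\tilde x\big]\,\big[\ave y_\lambda^TT(|e_\lambda|)y_\lambda\big].
\]
A given frequency lies in the support of $e_\lambda$ for a fraction $O(\delta)$ of the grid. So $\ave|e_\lambda|\le C\delta$ everywhere, and the first bracket is at most $C\delta$. The second bracket does not depend on $x$ and has mean at most $C\ave\tr T(|e_\lambda|)\le CL$. By the Gaussian Poincar\'e inequality,
\[
\operatorname{Var}H\le E|\nabla H|^2\le Ce^{2C_1L}L^2/n.
\]
This tends to zero if $L\le(\log n)/(4C_1)$. Now
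\[
\Lambda^*\ave1_{A_\lambda}\ge H-\ave\Lambda_\lambda1_{A_\lambda^c},
\]
and the last average has mean at most $C/\sqrt L$ by (\ref{eq:planted}). With probability at least $1-C/\sqrt L-o(1)$ the right side exceeds $1/2$. In that case $A_\lambda$ occurs for at least $c(n/L)^k/\Lambda^*\ge n^ke^{-CL}$ grid points.

\emph{Step 3: local maxima.} Let $E_*$ be the event that $|\hat\eta-\eta_*|<\rho/2$ and that $F(f_\eta)>F(f_{\hat\eta})+n^{1/3}$ whenever $|\eta-\eta_*|=\rho$. Suppose $A_\lambda\cap E_*$ occurs, and consider $F(f_\eta g_\tau)=F(f_\eta)+\Psi(\eta,\tau)$ on $\mathcal R$. If $\tau$ is a boundary point, replacing it by $\tau^\circ$ lowers this function by at least $c_1L/3$. If $\eta$ is a boundary point, replacing it by $\hat\eta$ lowers the function by at least $n^{1/3}-CL$. The minimum over $\mathcal R$ is thus attained only in the interior, and it gives a local maximum $\theta$ of the likelihood on $\Theta_{p,q}$.

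The argument of $u_j$ is within $\delta/3$ of $-\lambda_j$, so different grid points give disjoint regions $\theta_\lambda(\mathcal R)$. Moreover $F(f_\theta)\ge F(f_{\hat\eta})-CL$. By Lemma~\ref{lem:reduced} and the uniform convergence of $F(f_\eta)/n$ on $U$, this exceeds $F(f_0)+cn$ with high probability.

To finish, cover $\mathcal M$ by finitely many balls with centers $\eta_*\in\mathcal M$ and radii $\rho(\eta_*)/4$. By Lemma~\ref{lem:isolate}, with high probability $E_*$ occurs for one of these centers. Applying Step~2 to each of them proves the theorem.
\end{proof}

A real pole and a real zero can approach the circle only at $\pm1$. This is still enough to prevent asymptotic unimodality.

\begin{proposition}
\label{prop:one}
If $p,q\ge1$, then the probability that the likelihood has at least two local maxima is bounded away from zero as $n\to\infty$.
\end{proposition}
\begin{proof}
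Take $d=1$, and choose $\eta_*$ in the support of the limit law in Lemma~\ref{lem:isolate}. Use the single frequency $\lambda=0$, restrict $(s,t)$ to the square $\mathcal B\cap\mathbb R^2$, and let $g_\tau=G$, which is now even. The proof of Lemma~\ref{lem:plant} applies with one center and no bump, because the cotangent term in (\ref{eq:tail}) vanishes. So do Steps~1 and~3 above and the bound (\ref{eq:trunc}).

For fixed $L$ we have $\av{|h_\lambda-f_0|}=O(1/n)$. Lemma~\ref{lem:isolate} then gives $\liminf P_\lambda(E_*)\ge\pi_0$ for some $\pi_0>0$ that does not depend on $L$. Therefore
\[
P(A_\lambda\cap E_*)\ge\frac1{\Lambda^*}P_\lambda\big(A_\lambda\cap E_*\cap\{\Lambda_\lambda\le\Lambda^*\}\big)\ge e^{-C_1L}\big(\pi_0-C/\sqrt L-o(1)\big).
\]
Fix $L$ so large that this has a positive limit. On $A_\lambda\cap E_*$ there is a local maximum with margin at most $2L/n$. With high probability $\hat\theta_n$ is a second one.
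\end{proof}

\section{The boundary layer}
\label{sec:layer}

Taking $L$ to be a small multiple of $\log n$ in Theorem~\ref{thm:many} yields polynomially many spurious maxima with margin of order $(\log n)/n$. We now show that, for almost every $\theta_0$, spurious solutions reach no further into the parameter space.

\subsection{Exceptional parameters}

We recall some facts about finite Blaschke products $B=\prod_w(z-w)/(1-\bar wz)$, where $|w|<1$; see \citet{gmr}. Let $H^2$ be the Hardy space of the disc. The space $K_B=H^2\ominus BH^2$ consists of the functions $\alpha/\prod_w(1-\bar wz)$ with $\deg\alpha<\deg B$. One has $K_{B_1B_2}=K_{B_1}\oplus B_1K_{B_2}$, and $K_{B_1}+K_{B_2}$ is the space belonging to the least common multiple. The reproducing kernel gives
\begin{equation}
\label{eq:kernel}
\|\psi\|_\infty^2\le\|\psi\|_2^2\sum_w\frac2{1-|w|},\qquad\psi\in K_B.
\end{equation}

For a parameter $\theta$, let $B_\theta$ be the least common multiple of the Blaschke products formed from its poles and from its zeros. Then $\mathcal T_\theta$ consists of the functions $y+2\re(z\psi)$, where $\psi\in K_{B_\theta}$ has real coefficients. Define
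\[
\kappa_\theta=f_0/f_\theta,\qquad R_\theta(z)=\sum_{l\ge1}\hat\kappa_\theta(l)z^{l-1},
\]
so that $\kappa_\theta=\av{\kappa_\theta}+2\re(zR_\theta)$. The limiting equations (\ref{eq:limit}) say that $\av{\kappa_\theta}=1$ and $R_\theta\in B_\theta H^2$. This description also applies to models of lower order.

\begin{definition}
The parameter $\theta_0$ is exceptional if, for some $d\ge1$, there is a minimal stationary point $\eta$ of $D(f_\eta;f_0)$ on $\Theta_{p-d,q-d}$ such that $R_\eta$ vanishes at a point of the unit circle.
\end{definition}

\begin{lemma}
\label{lem:null}
The exceptional parameters have Lebesgue measure zero.
\end{lemma}
\begin{proof}
Fix $d$, write $\eta=(\sigma^2,a,b)$ and $\kappa=\kappa_\eta$, and consider first a zero $e^{i\lambda}$ with $0<\lambda<\pi$. Let $\psi=1/(\cos\omega-\cos\lambda)$. Since $\mathrm{p.v.}\av{\psi\cos l\omega}=\sin(l\lambda)/\sin\lambda$, the conditions on $(\theta_0,\eta,\lambda)$ are the smooth equations
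\[
\av{(\kappa-1)\varphi}=0\ \text{ for }\varphi\in\mathcal T_\eta,\qquad\kappa(\lambda)=1,\qquad\mathrm{p.v.}\av{\kappa\psi}=0.
\]
Their number exceeds the dimension of $(\eta,\lambda)$ by one. We claim that their derivatives with respect to $\theta_0$ are linearly independent.

As $\theta_0$ is minimal, the derivatives of $\kappa$ are all the functions $\dot\kappa=S/(|a_0|^4f_\eta)$ with $S$ a cosine polynomial of degree at most $p+q$. Suppose that $\varphi\in\mathcal T_\eta$ and $y_1,y_2\in\mathbb R$ satisfy
\[
\mathrm{p.v.}\av{\dot\kappa(\varphi+y_1\psi)}+y_2\dot\kappa(\lambda)=0\qquad\text{for all such }S.
\]
The choice $S=(\varphi+y_1\psi)|ab|^2(\cos\omega-\cos\lambda)^2$ has degree at most $p+q-2d+2$, vanishes at $\lambda$, and makes the integrand nonnegative. Hence $\varphi+y_1\psi=0$. As $\psi$ is unbounded, $y_1=0$ and $\varphi=0$. The choice $S=1$ then gives $y_2=0$, which proves the claim.

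The solutions thus form a manifold of dimension $p+q$, whose projection to $\Theta_{p,q}$ is a null set. For $\lambda\in\{0,\pi\}$, drop the variable $\lambda$ and the last equation, and argue in the same way with $y_1=0$.
\end{proof}

\subsection{Approximate solutions}

The next two lemmas show that a solution to (\ref{eq:lik}) with enough margin nearly solves (\ref{eq:limit}), and that such approximate solutions are close to $\theta_0$. Neither assumes a bound on $f_\theta$ or $1/f_\theta$.

\begin{lemma}
\label{lem:approx}
With high probability, every solution $\theta$ to (\ref{eq:lik}) with $m(\theta)\ge(\log n)/n$ satisfies
\[
|\av{(\kappa_\theta-1)\varphi}|\le C\sqrt{\frac{\log n}n}\,(1+\|\kappa_\theta\|_\infty)\,\|\varphi\|_2\qquad\text{for all }\varphi\in\mathcal T_\theta.
\]
\end{lemma}
\begin{proof}
Write $f=f_\theta$ and $\kappa=\kappa_\theta$, and let $\|\varphi\|_2=1$. By (\ref{eq:kernel}), $\|\varphi\|_\infty\le C\sqrt{n/\log n}$. Let $\Pi_\theta$ project $L^2$ onto the span of the functions $z^jb/a$, $0\le j<n$. In an orthonormal basis of this span, $\Pi_\theta\varphi\Pi_\theta$ has the matrix
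\[
\tilde T(\varphi)=T(f)^{-1/2}T(f\varphi)T(f)^{-1/2}.
\]
The ranges of $\Pi$ and $\Pi_\theta$ both contain $z^jb$ for $0\le j<n-p-q$. So $\Pi_\theta-\Pi$ has trace norm at most $2(p+q)$. The operator $(I-\Pi)\varphi\Pi$ has rank at most $2(p+q)$, by Kronecker's theorem on Hankel operators with rational symbols. The difference of the two sides of (\ref{eq:lik}) therefore has mean
\[
\tr\tilde T(\varphi)-\tr\big[\tilde T(\varphi)\tilde T(\kappa)\big]=n\av{(1-\kappa)\varphi}+O\big((1+\|\kappa\|_\infty)\|\varphi\|_\infty\big).
\]
Its centered part is $-Q(W)$, where $W=V^T\tilde T(\varphi)V$ and $V=T(f)^{-1/2}T(f_0)^{1/2}$. Since $\|V\|^2\le\|\kappa\|_\infty$, we obtain
\[
\|W\|\le\|\kappa\|_\infty\|\varphi\|_\infty,\qquad\|W\|_F\le\|\kappa\|_\infty(\sqrt n+C\|\varphi\|_\infty).
\]

It remains to show that $|Q(W)|\le C\|\kappa\|_\infty\sqrt{n\log n}$ simultaneously for all $\theta$ and $\varphi$. Both sides are proportional to $\sigma^{-2}$, so we may take $\sigma=1$. Then $\|\kappa\|_\infty\ge\exp\av{\log\kappa}=\sigma_0^2$. Write $\varphi=S/|ab|^2$. The coefficients of $(a,b,S)$ are bounded, and $|a|,|b|\ge n^{-p-q}$ on the circle. Hence $W$ is a Lipschitz function of $(a,b,S)$ with a constant polynomial in $n$, and Lemma~\ref{lem:quad}(ii) applies.
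\end{proof}

\begin{lemma}
\label{lem:stable}
Suppose $\theta_0$ is not exceptional. If $\varepsilon_n\to0$ and $\theta_n\in\Theta_{p,q}$ satisfy
\[
|\av{(\kappa_{\theta_n}-1)\varphi}|\le\varepsilon_n\sqrt{m(\theta_n)}\,(1+\|\kappa_{\theta_n}\|_\infty)\,\|\varphi\|_2\qquad\text{for all }\varphi\in\mathcal T_{\theta_n},
\]
then $\theta_n\to\theta_0$.
\end{lemma}
\begin{proof}
We drop subscripts and pass to subsequences freely. Let $a',b'$ result from cancelling the common roots of $a$ and $b$. Let $B_a$, $B'$ and $B_0$ be the Blaschke products formed from the poles of $\theta$, the uncancelled zeros of $\theta$, and the true poles. Then $B=B_\theta=B_aB'$. The function $\kappa$ is a multiple of $|b_0a'|^2/|a_0b'|^2$, and $\deg(b_0a')\le\deg(B'B_0)$. So $B'B_0\kappa$ extends analytically to the disc, which implies
\begin{equation}
\label{eq:model}
R\in K_{B'B_0}\subset K_{BB_0}=K_B\oplus BK_{B_0}.
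\end{equation}
Write $R=e+B\Phi$ accordingly. The point of this decomposition is that $\Phi$ lies in the fixed finite-dimensional space $K_{B_0}$.

Let $x=1+\|\kappa\|_\infty$. Taking $\varphi=1$ and $\varphi=2\re(ze)$ in the hypothesis and using (\ref{eq:kernel}), we find $|\av\kappa-1|\le\varepsilon x$ and $\|e\|_\infty\le C\varepsilon x$. Also
\[
\|\Phi\|_\infty^2\le C\|\Phi\|_2^2\le C\|\kappa\|_2^2\le C(1+\varepsilon x)x.
\]
From $\kappa=\av\kappa+2\re(zR)$ we get $x\le2+C\sqrt x+C\sqrt\varepsilon\,x$. Thus $x$ is bounded, $\av\kappa\to1$ and $\|e\|_\infty\to0$.

We may assume that the number of common roots is constant, that all roots converge in the closed disc, and that $\Phi\to\Phi_*$. Then $|a/b|^2$ has a finite positive limit outside a finite set. Since $\kappa$ is bounded and $\av\kappa\to1$, we may also assume that $\sigma^2$ has a finite positive limit. Hence $\kappa$ converges in $L^2$ to a bounded rational function $\kappa_*=1+2\re(zR_*)$. We have $|R_*|=|\Phi_*|$ on the circle, and $R_*=B_*\Phi_*$ in the disc, where $B_*$ is the locally uniform limit of $B$. As $\kappa_*$ is bounded, every limiting zero on the circle is cancelled by a limiting pole.

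\emph{Case (i): no pole tends to the circle.} Then no zero does, and $\theta_n\to\theta_*\in\Theta_{p,q}$. The product $B_{\theta_*}$ divides $B_*$ and hence $R_*$. So $\theta_*$ solves (\ref{eq:limit}), and $\theta_*=\theta_0$ by Proposition~\ref{prop:compact}.

\emph{Case (ii): a pole $u$ tends to a point $\zeta$ of the circle.} The function
\[
\psi=BB_0\,\frac{1-|u|^2}{(z-u)(1-\bar uz)}
\]
lies in $B'B_0H^2$ because $B_a(u)=0$. Thus $(R,\psi)=0$ by (\ref{eq:model}). On the circle, $\psi=BB_0\bar zP_u$, where $P_u=(1-|u|^2)/|z-u|^2$ is the Poisson kernel. It follows that
\[
|\av{z\Phi\bar B_0P_u}|=|(B\Phi,\psi)|=|(e,\psi)|\le\|e\|_\infty\to0.
\]
The left side tends to $|\Phi_*(\zeta)|$. Hence $R_*(\zeta)=0$ and $\kappa_*(\zeta)=\kappa_*(\bar\zeta)=1$. In particular, every limiting pole on the circle is cancelled by a limiting zero. Cancelling all common roots of the limit leaves a minimal $\eta\in\Theta_{p-d,q-d}$ with $d\ge1$ and $\kappa_\eta=\kappa_*$. The product $B_\eta$ divides $B_*$, so $\eta$ is a stationary point. Since $R_\eta(\zeta)=0$, the parameter $\theta_0$ is exceptional. This case therefore cannot occur.
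\end{proof}

\begin{theorem}
\label{thm:layer}
If $\theta_0$ is not exceptional, and hence for almost every $\theta_0$, there is a constant $C_0$ such that with high probability $\hat\theta_n$ is the only solution to the likelihood equations with $m(\theta)\ge C_0(\log n)/n$.
\end{theorem}
\begin{proof}
Fix a compact neighborhood of $\theta_0$. By Lemma~\ref{lem:stable}, there is $\varepsilon>0$ such that every $\theta$ satisfying the inequality of that lemma with this $\varepsilon$ lies in the neighborhood. By Lemma~\ref{lem:approx}, with high probability all solutions with $m(\theta)\ge C_0(\log n)/n$ satisfy the inequality with the constant $C/\sqrt{C_0}$. Choose $C_0$ large, and apply Proposition~\ref{prop:compact} and Lemma~\ref{lem:null}.
\end{proof}

\section{Large-sample unimodality}
\label{sec:unimodal}

It remains to treat the models in which roots cannot cancel. Here no restriction on the margin is needed.

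\begin{theorem}
\label{thm:pure}
If $p=0$ or $q=0$, then with high probability $\hat\theta_n$ is the only solution to the likelihood equations in $\Theta_{p,q}$. If $p=0$, then with high probability it remains the only local maximum when zeros on the unit circle are allowed.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:compact}, it suffices to confine the points in question to a fixed compact subset of $\Theta_{p,q}$.

\emph{Case (i): $q=0$.} Write $f=1/|\alpha|^2$, and identify $\alpha=a/\sigma$ with its coefficient vector. For $n>2p$, the classical formula for the exact autoregressive likelihood \citep[Chapter~7]{bj} reads
\[
F(f)=n\av{\log f}+\tfrac12|\log f|_{1/2}^2+\alpha^T\Gamma\alpha,\qquad\Gamma_{jl}=\sum_{t=1}^{n-j-l}X_{t+j}X_{t+l}\quad(0\le j,l\le p).
\]
The middle term is the series expansion of $-\sum_{j,l}\log(1-u_ju_l)$. The matrix $\Gamma$ differs by $O_P(1)$ from the Toeplitz matrix $\Gamma'$ with entries $\sum_{t\le n-|j-l|}X_tX_{t+|j-l|}$, and $\Gamma/n$ has a positive definite limit. Differentiating in the scale shows that every solution has $\alpha^T\Gamma\alpha=n$. So with high probability all solutions have $\|\alpha\|_2\le C$.

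Now differentiate at $y=0$ along the curve defined by $|\alpha_y(z)|^2=|\alpha(z)|^2+y$. The first term of $F$ has derivative $-n\av f$. The second has nonpositive derivative by (\ref{eq:douglas}), because $x\mapsto\log(e^x+y)$ is 1-Lipschitz for $y\ge0$. The derivative of $\alpha^T\Gamma'\alpha$ is $|X|^2$. Finally, $\dot\alpha=\alpha\cdot[\av f/2+\sum_{l\ge1}\hat f(l)z^l]$ is a polynomial of degree at most $p$, and $|\hat f(l)|\le\av f$. Hence $\|\dot\alpha\|_2\le C\av f$, and every solution satisfies
\[
0\le-n\av f+|X|^2+O_P(1)\av f.
\]
Thus $\av f\le C$ with high probability. By Fatou's lemma, the conditions $\|\alpha\|_2\le C$ and $\av{1/|\alpha|^2}\le C$ define a compact subset of $\Theta_{p,0}$.

\emph{Case (ii): $p=0$.} With zeros on the circle allowed, $f$ ranges over the convex cone of nonzero, nonnegative cosine polynomials of degree at most $q$. We first show that the eigenvalues $\mu_1\le\dots\le\mu_n$ of $T(f)$ satisfy
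\begin{equation}
\label{eq:eigen}
\|f\|_\infty\le Cn^{2q}\mu_1,\qquad\mu_\nu\le C\nu^{2q}\mu_1\quad\text{for }\nu\le cn.
\end{equation}
A unit eigenvector for $\mu_1$, viewed as a polynomial $x(z)$, has $\av{f|x|^2}=\mu_1$ and $|x(z)|^2\le n$. So the set $\{f\le2\mu_1\}$ has length at least $\pi/n$. It consists of at most $q$ arcs and therefore contains an arc of length $\pi/(qn)$, with midpoint $z_0$ say. Lagrange interpolation of $z^qf$ at $2q+1$ equally spaced points of this arc gives
\[
f\le C\mu_1\big(1+n^{2q}|z-z_0|^{2q}\big).
\]
This proves the first bound. For the second, take a nonzero smooth function $\chi$ supported in $(1/4,3/4)$, and consider the span of the $\nu$ polynomials
\[
\sum_{t=0}^{n-1}\chi(\nu t/n-j)(z/z_0)^t,\qquad0\le j<\nu.
\]
Multiplication by $(z/z_0-1)^q$ takes $q$th differences of the coefficients, so $\av{|z-z_0|^{2q}|x|^2}\le C(\nu/n)^{2q}\av{|x|^2}$ on this span. The min-max principle completes the proof of (\ref{eq:eigen}).

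Let $f$ be a solution to (\ref{eq:lik}) or a local maximum on the cone. Then $X^TT(f)^{-1}X=n$. With high probability $|X|^2$ is of order $n$, and then $\mu_1\le C$ and $\mu_n\ge c$. By (\ref{eq:eigen}), $\|f\|_\infty$ and $1/\mu_1$ are at most $Cn^{2q}$. We restrict attention to such $f$. Put
\[
Y=T(f_0)^{-1/2}X,\qquad M=T(f_0)^{1/2}T(f)^{-1}T(f_0)^{1/2}-I.
\]
The derivative of $F$ in the direction $f_0-f$ is $\tr M-Y^T(M^2+M)Y$. It must be nonnegative, that is,
\begin{equation}
\label{eq:radial}
|MY|^2\le-Q(M).
\end{equation}

Suppose $f$ lies outside a fixed neighborhood of $f_0$. Then
\[
\|M\|_F\ge c\,\|T(f-f_0)\|_F/\|f\|_\infty\ge c\sqrt n.
\]
Let $\nu=\lceil\log^3n\rceil$, let $s$ be the maximum of $1$ and the $\nu$th largest eigenvalue of $M$, and obtain $W$ from $M^2$ by truncating its eigenvalues at $s^2$. The eigenvalues of $M+I$ agree with the $1/\mu_j$ up to bounded factors. So (\ref{eq:eigen}) gives $\|M\|\le C\nu^{2q}s$, and hence
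\[
\tr W\ge c\,\nu^{-4q}\|M\|_F^2.
\]
We also have $\tr W\ge\nu s^2$ for large $n$. This holds by definition if $s>1$, and by the last two displays if $s=1$. Therefore $\|W\|_F\le s\sqrt{\tr W}\le\nu^{-1/2}\tr W$.

Lipschitz functions of symmetric matrices are Lipschitz in the Frobenius norm. So Lemma~\ref{lem:quad}(ii) applies to both $M$ and $W$, indexed by $(f,s)$. With high probability, for all $f$ under consideration,
\[
|MY|^2\ge\tr W+Q(W)\ge\tfrac12\tr W\ge c\,\nu^{-4q}\sqrt n\,\|M\|_F,\qquad|Q(M)|\le C\|M\|_F\log n.
\]
For large $n$ this contradicts (\ref{eq:radial}).
\end{proof}

Combining Theorem~\ref{thm:pure}, Proposition~\ref{prop:one} and Theorem~\ref{thm:many} with a large fixed $L$ gives the classification announced in the introduction.

\begin{corollary}
\label{cor:main}
Let $\theta_0\in\Theta_{p,q}$ be any minimal parameter, and let $N_n$ be the number of local maxima of the exact Gaussian likelihood in $\Theta_{p,q}$.
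\begin{enumerate}
\item[(i)] If $\min(p,q)=0$, then $P(N_n=1)\to1$.
\item[(ii)] If $\min(p,q)=1$, then $\liminf P(N_n\ge2)>0$.
\item[(iii)] If $\min(p,q)\ge2$, then for every $\varepsilon>0$ there is $c>0$ such that
\[
\liminf_{n\to\infty}P\big(N_n\ge c\,n^{\lfloor\min(p,q)/2\rfloor}\big)\ge1-\varepsilon.
\]
\end{enumerate}
\end{corollary}

As an illustration, take $p=q=2$. The model of lower order is then white noise. However strong the serial dependence in the data, the likelihood has at least of order $n$ local maxima at which the fitted spectrum is nearly flat outside one narrow band. Since the interval $J_1$ was arbitrary, these bands occur throughout the frequency range. For almost every $\theta_0$, with high probability, all spurious solutions are excluded by requiring a margin of $C_0(\log n)/n$.

\end{document}
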